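# Chasing a Moving Demand: A Cube-Root Law for Noisy Task Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the task allocation model of Dornhaus, Lynch, Mallmann-Trenn, Pajak and Radeva, $n$ ants try to match the number of workers on a task to its demand without communicating. In every round each ant receives one noisy bit, whose bias is a sigmoid of the deficit. We ask how closely such a colony can follow a demand that never stops moving.

Let $w$ be the width of the sigmoid, with $\ln^7n\le w\le n/(32\ln n)$. We consider one task whose demand sequence is fixed in advance, stays between $8w\ln n$ and $n/2$, and drifts at speed at most $v$. For $\ln^{18}n/w\le v\le\sqrt w/\ln^9n$, we prove that the optimal regret per round is $\Theta((wv)^{1/3})$. The lower bound allows unlimited memory, identities and shared randomness. The matching algorithm uses identical ants with $O(\log n)$ bits of memory, which know $n,w,v$ and share a clock.

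The algorithm deliberately inflates the deficit into short spikes that the other ants can sense. Such unevenness is unavoidable: without communication, the root-mean-square deficit is $\Omega((w^2v/\ln n)^{1/5})$. Finally, with unlimited communication the optimal regret is $\Theta((w^2v/n)^{1/3}+v)$, provided that $w^2v\ge24n$. Thus, where both laws apply, the price of silence is that the colony size $n$ is replaced by $w$.

## 1 Introduction

The amount of work that an ant colony needs changes all the time. The nest warms up during the day, and the brood becomes hungrier as it grows. No ant knows how many workers a task requires or how many it has. An ant senses only a stimulus from the task, and this stimulus is least reliable when the allocation is nearly right.

Dornhaus et al. [1] model this situation as follows. In every round each ant independently receives the feedback `lack` or `overload`. The probability of `lack` is a sigmoid of the *deficit*, which is the demand minus the number of workers. The *regret* is the absolute deficit, accumulated over time. The sigmoid has a width $w$, and deficits much smaller than $w$ give almost fair coin flips. The best guarantee in [1] is a regret of order $w$ per round, for a fixed demand.

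The algorithms of [1] are self-stabilizing, so they recover after a change of demand. This says little about a demand that keeps changing. How closely can a colony follow a demand that drifts by $v$ ants per round?

A single ant needs about $(w/\rho)^2$ samples to notice a deficit $\rho$, and the demand moves by $\rho$ in $\rho/v$ rounds. Ants that wait for convincing evidence should therefore expect a regret of about $(w^2v)^{1/3}$. If all $n$ ants could pool their samples, the same calculation would give $(w^2v/n)^{1/3}$. We show that, for one task and under the assumptions in the abstract, the answer is

$$\Theta\big((wv)^{1/3}\big).$$

Where does this rate come from? Suppose the regret is $\rho$ per round, and consider $\tau=\rho/v$ rounds. The deficits in these rounds add up to $\rho\tau$. They can therefore change the odds that an ant works by a relative amount of only $\rho\tau/w$. To move the load by $\rho$, at least $w/\tau$ ants must be undecided. But undecided ants make the load fluctuate by $\sqrt{w/\tau}$. Requiring this to be at most $\rho$ gives $\rho^3\ge wv$. The main difficulty in the lower bound is that the colony might use later feedback to cancel its own fluctuations.

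To meet the bound, our algorithm spends the allowance $\rho\tau$ almost at once, as a spike in the direction of the present deficit. It has to do so although no ant knows that direction. In Algorithm Echo, about $4w$ *messengers* do the opposite of what their feedback suggests. This doubles the deficit in every round. When the spike has the right height, a much smaller pool of ants reacts to it once, and the messengers return to rest.

### 1.1 Related work

The closest work is [1], which adds noise to the model of Cornejo et al. [2]. Its lower bound for sigmoid noise concerns fixed demands and rests on bounded memory. The obstruction that we find holds for any amount of memory. The conclusion of [1] asks how much communication can help. Theorems 3.1 and 3.4 answer this question for drifting demands and unlimited communication. Radeva et al. [3] study the time needed to reallocate workers. Su and Wein [4] study changing demands that are known to the agents, and count task switches.

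The use of costly actions as signals goes back to Witsenhausen [5]. Grover, Park and Sahai [6] solve his two-controller problem up to a constant factor. Paying regret in order to signal is also used in multiplayer bandits [7]. Here there are $n$ controllers with binary actions and an infinite horizon. Amplification by positive feedback is a familiar mechanism in social insects [8]. Root laws caused by noisy signalling are known in molecular control [9], in a different model.

Two standard techniques enter our proofs. We cut time into blocks with independent hidden signs, as in non-stationary stochastic optimization [10]. We bound the influence of the feedback on one ant by the composition arguments of differential privacy [11]. Theorem 3.4 is a routine benchmark, included for comparison.

## 2 Model

### 2.1 Notation and Assumptions

There are $n$ ants and one task. In round $t=0,1,2,\dots$ each ant works or is idle. The *load* $W_t$ is the number of working ants, the *demand* $d_t$ is an integer, and the *deficit* is $\Delta_t=d_t-W_t$. The demand sequence is fixed in advance and unknown to the ants. It has *speed at most $v$* if

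$$|d_t-d_{t'}|\le\lceil v|t-t'|\rceil\qquad\text{for all }t,t'.$$

We write $L=\ln n$. All implicit constants are absolute, and $o(1)$ refers to $n\to\infty$, uniformly in the other parameters.

**Assumptions 2.1.** *The number $n$ is sufficiently large, and*

$$L^7\le w\le\frac n{32L},\qquad 8wL\le d_t\le\frac n2,\qquad \frac{2^{14}}w\le v\le\frac w{L^7}.$$

The range of $d_t$ corresponds to the assumptions in [1] that the critical value is below $1/2$ and that at most half of the ants are needed.

### 2.2 Noisy feedback

After round $t$, each ant independently receives `lack` with probability $1/(1+e^{-\lambda\Delta_t})$, and `overload` otherwise. We encode these as the signs $+1$ and $-1$, and define the *width* $w=2/\lambda$. The mean of a sign, called its *bias*, is then $\tanh(\Delta_t/w)$.

An algorithm is *silent* if the action of ant $i$ in round $t$ is a function of $i$, $t$, the earlier feedback of ant $i$, and a random seed. The seed may be shared and includes all private coins. In a *talking* algorithm, the action may depend on the earlier feedback of all ants. Algorithms may depend on $n$, $w$ and $v$.

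### 2.3 Regret metric

For $q\in\{1,2\}$ define

$$\operatorname{Reg}_q=\sup_{(d_t)}\ \limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}\mathbb E|\Delta_t|^q\Big)^{1/q}.$$

The supremum is over demands of speed at most $v$ that satisfy Assumptions 2.1. We call $\operatorname{Reg}_1$ the *regret*. It is the expected per-round version of the metric in [1].

## 3 Results and Discussion

### 3.1 High-Level Overview

All results are under Assumptions 2.1.

(i) We determine the optimal regret of silent algorithms up to a polylogarithmic factor, and up to a constant factor for a wide range of speeds. (Theorem 3.1)

(ii) The upper bound is attained by identical ants with logarithmic memory and a common clock. (Theorem 3.2)

(iii) A different lower bound holds for the root-mean-square deficit. (Theorem 3.3)

(iv) We compare silent colonies with talking ones. (Theorem 3.4)

### 3.2 Results for Silent Colonies

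**Theorem 3.1.** *The optimal regret of silent algorithms is*

$$\Omega\big((wv)^{1/3}+v\big)\qquad\text{and}\qquad O\big((wv)^{1/3}+(1+v)L^6\big).$$

*In particular, it is $\Theta((wv)^{1/3})$ whenever $L^{18}/w\le v\le\sqrt w/L^9$.*

The algorithm needs less than a speed limit. Call a demand *$(\rho,\tau)$-slow* if $|d_t-d_{t'}|\le\rho(1+|t-t'|/\tau)$ for all $t,t'$.

**Theorem 3.2.** *Let $\rho\in[L^6,w]$ and $\tau\in[L^6,n]$ be integers with $\rho^2\tau\ge w$. Algorithm Echo runs in synchronized epochs of $\Theta(n\tau/\rho)$ rounds. It uses identical ants with private coins and $O(\log n)$ bits of memory. For every $(\rho,\tau)$-slow demand, the expected average of $|\Delta_t|$ over each epoch is $O(\rho)$.*

Everything except the clock is initialized afresh in each epoch. Given the common clock, the algorithm is therefore self-stabilizing.

**Theorem 3.3.** *Every silent algorithm has $\operatorname{Reg}_2=\Omega((w^2v/L)^{1/5})$.*

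Consider the range where Theorem 3.1 is tight, and any algorithm whose regret has the optimal order. It must satisfy

$$\operatorname{Reg}_2/\operatorname{Reg}_1=\Omega\big((w/v^2)^{1/15}L^{-1/5}\big),$$

which tends to infinity. So it cannot keep the deficit steadily at the scale of its regret.

### 3.3 Results for Talking Colonies

**Theorem 3.4.** *If $w^2v\ge24n$, the optimal regret of talking algorithms is $\Theta((w^2v/n)^{1/3}+v)$.*

When both cube roots govern the regret, communication gains a factor of $\Theta((n/w)^{1/3})$. Two examples with $v=1$ show how much this factor varies.

| Width $w$ | Best guarantee of [1], fixed demand | Silent optimum | Talking optimum |
|---|---|---|---|
| $5\sqrt n$ | $O(\sqrt n)$ | $\Theta(n^{1/6})$ | $\Theta(1)$ |
| $n/(32L)$ | $O(n/L)$ | $\Theta((n/L)^{1/3})$ | $\Theta((n/L^2)^{1/3})$ |

## 4 Algorithm Echo - Theorem 3.2

One pool of ants cannot absorb the drift forever, so the algorithm has a hierarchy of levels. Level $j$ removes deficits of order $B_j=2^j\rho$ and acts once every $\Theta(2^j\tau)$ rounds. Let $J$ be the least integer with $B_J\ge n$, and put

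$$u_j=\Big\lfloor\frac{w}{2^j\rho^2}\Big\rfloor\le\tau .$$

A level $j\in\{0,\dots,J\}$ is *coarse* if $B_j>w/L^2$, *fine* if $u_j\ge10^6$, and *medium* otherwise. Since

$$u_jB_j\le w/\rho\le\rho\tau,\tag{1}$$

no fine level is coarse. Coarse levels use votes, in which all ants learn the sign of the deficit. At a medium level, a pool reacts directly to its feedback. At a fine level, the messengers first multiply the deficit by about $u_j$.

**Groups.** At the start of an epoch, each ant draws an independent uniform label from $\{1,\dots,n\}$. A *group of half-size $m$* consists of the ants whose labels lie in two designated intervals of $\lceil m\rceil$ labels each. When the group is *at rest*, the ants of the first interval work and those of the second are idle. We use the following disjoint groups.

- The *voters* have half-size $4wL$.
- The *messengers* have half-size $2w$.
- *Pool $j$* has half-size $w$ if $j$ is medium, and $w/u_j$ if $j$ is fine.

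There are at most $\log_2n$ medium levels, and $u_j\ge2u_{j+1}$. Hence the rounded half-sizes sum to at most $5.5wL$. The remaining labels form an interval $\{1,\dots,N\}$. An ant with such a label works if and only if its label is at most a threshold $\theta$, of which it keeps its own copy.

A group *follows* given signs if exactly the members with sign $+1$ work. It *opposes* them if exactly the members with sign $-1$ work. We call either action a *display*. Ants keep their actions unless told otherwise, and instructions take no time unless a number of rounds is stated.

```text
Algorithm Echo                                      (see Theorem 3.2)

Each epoch: draw labels, put all groups at rest, set θ = 0,
            and run Track(J).

Track(−1):  wait τ rounds.
Track(j):   Correct(j); Track(j−1); Track(j−1);
            undo Correct(j) (restore θ, or put pool j at rest).

Vote:       Wait one round. In each of the next ⌈L²⌉ − 1 rounds, the
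            voters oppose their latest feedback. Then they rest.
            An ant's result is its feedback on the last round.

Correct(j), j coarse:
  for s = 32·B_j, 16·B_j, 8·B_j:
      Vote; set θ = θ + s·result, clipped to [0, N].

Correct(j), j medium:
  Wait one round. Pool j follows its feedback on this round.

Correct(j), j fine (u = u_j; r is the least integer with 2^r ≥ 12√u):
  1. Wait u rounds. Each messenger sums its u feedback signs to S,
     and draws a sign with mean S/2^r, clipped to [−1, 1].
  2. For r rounds, the messengers oppose their signs, and after each
     round replace their signs by their feedback. Then they rest.
  3. Pool j follows its feedback on the last round of step 2.
```

The schedule is deterministic. An ant stores its label, the clock, three results per level, one sign and one counter. This takes $O(\log n)$ bits.

**Analysis.** Correct$(j)$ takes at most $2\tau$ rounds. By induction, Track$(j)$ takes between $2^{j+1}\tau$ and $(6\cdot2^j-2)\tau$ rounds. Consequently,

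$$\text{the demand varies by at most }6B_j\text{ during a call of Track}(j).\tag{2}$$

The *input* of a call is the deficit in its first round. Every call undoes its changes, so the two subcalls of Track$(j)$ start from the same load. We show that inputs at level $j$ are $O(B_j)$ in expectation, and then add up the costs. The proofs are in Appendix A.

The signs in a display are independent with a common mean $\mu$, given the history before the samples that produce them. Let $\tilde m$ be half the actual size of the group. Compared with rest, following changes the deficit by $-\tilde m\mu+\xi$, and opposing changes it by $\tilde m\mu+\xi$. This defines the *noise* $\xi$ of the display.

**Claim 4.1.** *A display by a group of half-size $m$ has $\mathbb E|\xi|=O(\sqrt m)$. With probability $1-n^{-\omega(1)}$, the following hold throughout an epoch.*

1. *Every interval of $\ell\ge L^6$ labels contains between $(1-L^{-2})\ell$ and $(1+L^{-2})\ell$ ants.*
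2. *Every display satisfies $|\xi|\le L^{2/3}\sqrt m$.*

Let $\nu=L^{2/3}\sqrt{4wL}$ be the noise bound for the voters. A vote whose first round has deficit $y$ *succeeds* if all ants obtain the same result, and this result is the sign of $y$ whenever $|y|>\nu+2\rho$.

**Claim 4.2.** *Given labels that satisfy Claim 4.1(1) and any earlier history, a vote succeeds with probability $1-O(n^{-6})$.*

Let $\mathcal E$ be the event that both parts of Claim 4.1 hold and all votes of the epoch succeed. An epoch has at most $n$ votes, so $\mathbb P[\mathcal E]=1-O(n^{-5})$. The *cost* of a procedure is the sum of $|\Delta_t|$ over its rounds.

**Claim 4.3.** *Let $j$ be coarse. On $\mathcal E$, if a call of Track$(j)$ has input $|x|\le64B_j$, then both subcalls have inputs $|x'|\le64B_{j-1}$, and Correct$(j)$ costs $O(L^5B_j)$.*

**Claim 4.4.** *Let $j$ be medium or fine. For each call of Track$(j)$ there is a random variable $Y\ge0$ with $\mathbb EY=O(B_j)$, and with $Y=O(L^{2/3}B_j)$ on $\mathcal E$, such that the following holds. On $\mathcal E$, if the input satisfies $|x|\le LB_j$, then both subcalls have inputs*

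$$|x'|\le|x|/4+O(B_j+Y).$$

*Moreover, Correct$(j)$ then costs $|x|$ if $j$ is medium, and $O(u_j(|x|+B_j+Y))$ if $j$ is fine.*

By (1), a correction has expected cost $O(\rho\tau)$ at every fine level. Each level acts half as often as the one below it. The costs thus form a geometric series, and no logarithm is lost.

## 5 Lower Bounds - Theorems 3.1 and 3.3

The key lemma says that weak feedback cannot steer the colony accurately to a new load. It holds even if the feedback is controlled by someone who sees everything and may treat each ant differently.

Suppose that each ant receives a fixed finite number of signs. The signs are revealed one at a time, in a fixed order. The bias of each sign may be any function of all signs revealed before it. Let $X_i\in\{0,1\}$ be a function of the signs of ant $i$, and let $W=\sum_iX_i$. Let $M$ be the mean that $W$ would have if all signs were independent and fair.

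**Lemma 5.1.** *Let $\rho\ge8$. Suppose that one of the following budgets holds.*

1. *In every run, the biases of each ant satisfy $\sum|\mu|\le1/(16\rho)$.*
2. *In every run, the biases of each ant satisfy $\sum\mu^2\le1/(2304\rho^2L)$.*

*Then every $x$ with $|x-M|\ge\rho$ satisfies*

$$\mathbb E\min\{|W-x|,\rho\}\ge\rho/40.$$

The proof follows the variance that $W$ would have if the remaining signs were fair. If this variance is small from the start, too few ants can be moved. Otherwise we stop when it has fallen to about $\rho^2/16$. At that moment there is still a fluctuation of order $\rho$ to come, and the budget is too small to cancel it.

To apply the lemma, we move the demand by $+\rho$ or $-\rho$ at random. At least one of the two targets is far from $M$. The colony then either exceeds the budget, which costs regret, or misses this target. See Appendix B for the proofs.

## 6 Conclusion and Open Problems

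For one task, and ants that know $n,w,v$ and share a clock, we determined the optimal regret up to a constant factor when $L^{18}/w\le v\le\sqrt w/L^9$. In this range, more memory or more ants cannot improve its order.

We do not know the optimal root-mean-square deficit, since Theorem 3.3 is only a lower bound. It is also open whether the cube-root rate can be reached without knowing $w$ and $v$. Finally, with many tasks a spike at one task could carry information about the others. It would be interesting to know whether this lowers the regret per task.

## A Missing Proofs of Section 4 and Proof of Theorem 3.2

*Proof of Claim 4.1.* Part 1 follows from the Chernoff bound, which gives failure probability at most $2e^{-L^2/3}$ per interval. All half-sizes are at least $L^7$, so part 1 also gives $\tilde m=m(1+O(L^{-2}))$ for every group.

Let $N_+$ and $N_-$ count the members of a group that work and idle at rest. If the members hold signs $f_i$, then

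$$\xi=\pm\tfrac12\sum_i(f_i-\mu)+\tfrac12(N_+-N_-).$$

Both terms have second moment $O(m)$. Each exceeds $\frac12L^{2/3}\sqrt m$ in absolute value with probability $e^{-\Omega(L^{4/3})}$. For the first term this is Hoeffding's inequality, given part 1. For the second it is the Chernoff bound. An epoch has at most $n^2$ rounds, so a union bound gives part 2. □

*Proof of Claim 4.2.* Let $K=\lceil L^2\rceil$, and number the rounds of the vote $0,\dots,K-1$. Let $x_t$ be the deficit, and let $b_t$ be what it would be with the voters at rest. The $b_t$ are determined when the vote starts, and $|b_t-b_0|\le2\rho\le2w$. With $H=(4+o(1))wL$ denoting half the number of voters,

$$x_0=b_0,\qquad x_{t+1}=b_{t+1}+H\tanh(x_t/w)+\xi_{t+1}.\tag{3}$$

Except with probability $n^{-\omega(1)}$, all $|\xi_t|\le\nu\le w$. In that case, if $|b_0|>\nu+2\rho$, induction shows that every $x_t$ has the sign of $b_0$.

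It remains to show that $|x_{K-1}|\ge3.5wL$ with probability $1-n^{-\omega(1)}$. Each ant then receives the sign of $x_{K-1}$ with probability at least $1-n^{-7}$, which proves the claim.

Suppose that $x_t\ge w$ and that all later $b_{t'}$ are at least $-6w$. Then $x_{t+1}\ge H\tanh1-7w\ge2wL$. All subsequent values are at least $H\tanh(2L)-7w\ge3.5wL$. The same holds with signs reversed. If $|b_0|\ge4w$, this applies at $t=0$. Otherwise all $|b_t|\le6w$, and it suffices that $x_t\notin(-w,w)$ for some $t\le K-3$.

Put $\kappa=\lceil L\rceil$. For $1\le t\le K-3-\kappa$, let $U_t$ be the set of values of $x_t$ for which some noises bounded by $\nu$ keep (3) inside $(-w,w)$ at times $t,\dots,t+\kappa$. This set is determined when the vote starts.

On $(-w,w)$, the slope of $H\tanh(x/w)$ is at least $L$. The distances $e_i$ between two such trajectories therefore satisfy $e_{i+1}\ge Le_i-2\nu$. Hence

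$$\operatorname{diam}U_t\le2wL^{-\kappa}+\frac{2\nu}{L-1}=o(\sqrt H).$$

Given any past with $|x_{t-1}|<w$, the variable $x_t$ is a shifted binomial with variance $\Omega(H)$. Its point probabilities are $O(H^{-1/2})$, so it lies in $U_t$ with probability at most $1/2$. A trajectory with noises bounded by $\nu$ that stays in $(-w,w)$ until time $K-3$ must hit every $U_t$. This has probability at most $2^{-(K-3-\kappa)}=n^{-\omega(1)}$. □

*Proof of Claim 4.3.* Write $B=B_j$. All higher levels are coarse, so all groups are at rest in the first round of each vote. On $\mathcal E$ all ants hold the same $\theta$. The groups contribute at most $6wL$ workers and at most $6wL$ idle ants. Thus $\theta=0$ gives a load below every permitted demand, and $\theta=N$ gives a load above every permitted demand. Also $B\ge\max\{w/L^2,L^6\}\ge L^2\sqrt w\ge\nu$.

Consider a vote with step $s$. Let $y$ be the deficit in its first round, and let $y'$ be the deficit in the first round after the update. We claim that

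$$|y'|\le\max\{|y|-s,\,s\}+6B.\tag{4}$$

The demand moves by at most $2B$. The update moves the load in the direction of the result by at most $s+B$, and by at least $s-B$ unless $\theta$ is clipped. If $|y|\le3B$, then (4) follows at once. Otherwise the result is the sign of $y$. Without clipping, $|y'|\le\big||y|-s\big|+3B$. With clipping, the load passes the demand, so $|y'|\le s+3B$. This proves (4).

The three steps reduce the bound $64B$ to $38B$, $28B$ and $26B$. By (2), both subcalls have inputs of absolute value at most $32B=64B_{j-1}$. During the votes the deficit is $O(B+wL)=O(L^3B)$, and there are $O(L^2)$ rounds. □

*Proof of Claim 4.4.* Write $B=B_j$, and let $\xi$ be the noise of the display of pool $j$.

**Medium levels.** Here $|x|\le w/L$. The pool changes the deficit by

$$-\tilde m\tanh(x/w)+\xi=-(1+o(1))x+\xi.$$

Since $u_j<10^6$, we have $\sqrt w\le10^3B$. The claim follows from (2) and Claim 4.1, with $Y=|\xi|$.

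**Fine levels.** Write $u=u_j$, and note that $2^r\le24\sqrt u\le u$. Let $\xi_1,\dots,\xi_r$ be the noises in step 2, and set

$$Z=\sum_{i=1}^r2^{-i}|\xi_i|,\qquad Y=|\xi|+Z/\sqrt u .$$

Since $\sqrt{w/u}\le2B$, Claim 4.1 gives the stated bounds on $Y$.

Let $b_1,\dots,b_{u+r}$ be the deficits that steps 1 and 2 would have with the messengers at rest. By (2), each is within $6B$ of $x$. Put $\bar b=|x|+6B$. By (1), and since $\sqrt{uw}\le w/\rho$, on $\mathcal E$ we have

$$u\bar b+\sqrt u\,Z=O(Lw/\rho)=O(w/L^5).\tag{5}$$

*Step 1.* Let $a$ be the mean of the sign that a messenger draws. It is a multi-affine function of the biases $\mu_t=\tanh(b_t/w)$, $t\le u$, and by symmetry it vanishes at $\mu=0$. If $S'$ is the sum $S$ without its $t$-th term, then

$$\mathbb P\big[|S'|\le2^r-1\big]\le2^r\frac{\partial a}{\partial\mu_t}\le1.$$

Along the segment from $0$ to $\mu$, (5) gives $|\mathbb ES'|\le1$. Also $\operatorname{Var}S'\le u$ and $2^r-2\ge10\sqrt u$. By Chebyshev's inequality, the probability above is at least $0.99$. Integrating along the segment gives

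$$a=2^{-r}\sum_{t=1}^uc_t\tanh(b_t/w),\qquad c_t\in[0.99,1].\tag{6}$$

*Step 2.* With $\tilde m=2w(1+O(L^{-2}))$, the deficits $x_1,\dots,x_r$ of this step satisfy

$$x_1=\tilde ma+b_{u+1}+\xi_1,\qquad x_{i+1}=g_ix_i+b_{u+i+1}+\xi_{i+1}.$$

Here $g_i=\tilde m\tanh(x_i/w)/x_i$, extended continuously at $x_i=0$. We have $0<g_i\le2(1+O(L^{-2}))$ and $r=O(L)$. Unrolling the recursion gives

$$|x_i|\le2^{i+1}\big(2^{-r}u\bar b+\bar b+Z\big)=2^{i-r}\,O\big(u\bar b+\sqrt u\,Z\big).\tag{7}$$

Summing (7) over $i$, and adding at most $u\bar b$ for step 1, proves the cost bound.

By (5) and (7), $|x_i|=O(w/L^5)$. So in fact $g_i=2(1+O(L^{-2}))$. Unrolling again and using (6), we find $c'_t\in[0.98,1.02]$ such that

$$\Big|x_r-\sum_{t=1}^uc'_tb_t\Big|\le2^{r+1}(\bar b+Z)\le48\sqrt u\,(\bar b+Z).$$

As $u\ge10^6$, it follows that

$$|x_r/u-x|\le6B+0.07\,\bar b+48Z/\sqrt u .$$

*Step 3.* The pool has half-size $w/u$, so it changes the deficit by $-(1+o(1))x_r/u+\xi$. Together with (2), this gives $|x'|\le|x|/4+O(B+Y)$. □

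*Proof of Theorem 3.2.* The input of Track$(J)$ has absolute value at most $n\le B_J$. On $\mathcal E$, downward induction shows that all inputs at level $j\ge-1$ satisfy $|x|\le LB_j$. For subcalls of coarse levels this follows from Claim 4.3. For the other levels, Claim 4.4 gives $LB_j/4+O(L^{2/3}B_j)\le LB_{j-1}$.

Let $A_j$ be the maximum of $\mathbb E[|x|\mathbf 1_{\mathcal E}]/B_j$ over the calls at level $j$. The two claims give

$$A_{j-1}\le\max\{64,\ A_j/2+O(1)\},$$

so every $A_j$ is $O(1)$. Level $j$ has $2^{J-j}$ calls. The expected costs on $\mathcal E$ are as follows.

- Each coarse or medium level costs $O(2^J\rho L^5)$ in total. There are $O(L)$ levels and $\tau\ge L^6$, so together they cost $O(2^J\rho\tau)$.
- By (1), a fine level $j$ costs $O(2^{J-j}\rho\tau)$. Together the fine levels cost $O(2^J\rho\tau)$.
- The $2^{J+1}$ calls of Track$(-1)$ cost $O(\rho\tau)$ each.

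An epoch has at least $2^{J+1}\tau$ rounds. Failure of $\mathcal E$ contributes $O(n^{-4})$ per round, because $|\Delta_t|\le n$. □

*Proof of the upper bound in Theorem 3.1.* Take

$$\rho=\big\lceil2(wv)^{1/3}+2(1+v)L^6\big\rceil,\qquad\tau=\min\{\lfloor\rho/v\rfloor,n\}.$$

By Assumptions 2.1, $L^6\le\rho\le w$ and $\tau\ge L^6$. Also $\rho^2\tau\ge\min\{\rho^3/(2v),n\}\ge w$. Since $v\tau\le\rho$, every demand of speed at most $v$ is $(\rho,\tau)$-slow. Now apply Theorem 3.2. □

## B Missing Proofs of Section 5

*Proof of Lemma 5.1.* Put $\varepsilon=1/(4\rho)$. At any stage of the process, let $p_i$ be the probability that $X_i=1$ if the revealed signs are kept and the others are fair. Let $V=\sum_ip_i(1-p_i)$.

**One ant.** Consider all rules that choose the biases of the remaining signs of ant $i$, as functions of its own earlier signs, within its unspent budget. Let $p_i^+$ and $p_i^-$ be the supremum and infimum of the probability that $X_i=1$ under these rules. We claim that

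$$|p_i^\pm-p_i|\le\varepsilon p_i(1-p_i)+n^{-2}.\tag{8}$$

Fix a rule. The law $\mathbb P$ of the remaining signs $f_t$ has density $\Lambda=\prod_t(1+\mu_tf_t)$ with respect to the fair law $\mathbb P_0$. Under budget 1, we always have $|\Lambda-1|\le e^{\varepsilon/4}-1\le\varepsilon/2$.

Under budget 2, we have $\sum\mu_t^2\le\eta^2$ with $\eta=\varepsilon/(12\sqrt L)$. Hence $|\ln\Lambda-\sum\mu_tf_t|\le\eta^2$. Under either law, $\sum\mu_tf_t$ is within $\eta^2$ of a martingale whose increments lie in predictable intervals of length $2|\mu_t|$. By the Azuma–Hoeffding inequality, this martingale exceeds $\eta\sqrt{5L}$ in absolute value with probability at most $2n^{-5/2}\le n^{-2}$. Otherwise,

$$|\ln\Lambda|\le2\eta^2+\eta\sqrt{5L}\le\varepsilon/4.$$

So for either budget, the event $|\Lambda-1|>\varepsilon/2$ has probability at most $n^{-2}$ under both laws. Every event $E$ therefore satisfies

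$$|\mathbb P[E]-\mathbb P_0[E]|\le\tfrac\varepsilon2\,\mathbb P_0[E]+n^{-2}.$$

Apply this to whichever of $\{X_i=1\}$ and $\{X_i=0\}$ is less likely under $\mathbb P_0$. Since $\min\{p_i,1-p_i\}\le2p_i(1-p_i)$, we obtain (8).

**All ants.** Let $\varphi$ be nondecreasing and $1$-Lipschitz. For $z\in[0,1]^n$, let $\Psi(z)$ be the expectation of $\varphi$ at a sum of independent Bernoulli variables with parameters $z_i$. The function $\Psi$ is affine in each coordinate, and its partial derivatives lie in $[0,1]$.

Revealing a sign of ant $i$ changes only coordinate $i$ of $p^-=(p_1^-,\dots,p_n^-)$. This coordinate does not decrease in conditional expectation. Indeed, using the actual bias now and a near-optimal rule afterwards is one of the rules in the definition of $p_i^-$. Hence $\Psi(p^-)$ is a submartingale, and its final value is $\varphi(W)$. By (8), at every stage

$$\mathbb E[\varphi(W)\mid\text{past}]\ge\Psi(p^-)\ge\Psi(p)-\varepsilon V-1/n.$$

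For nonincreasing $\varphi$, the same bound follows by using $p^+$.

The function $g(y)=\min\{|y-x|,\rho\}$ is the sum of one function of each kind. Let $S$ be a sum of independent Bernoulli variables with the current parameters $p_i$. At any stage with $V\le\rho^2/16$,

$$\mathbb E[g(W)\mid\text{past}]\ge\mathbb Eg(S)-2\varepsilon V-\frac2n\ge\mathbb Eg(S)-\frac\rho{32}-\frac\rho{160}.\tag{9}$$

**Stopping.** Stop at the first stage with $V\le\rho^2/16$. Such a stage exists, because $V=0$ at the end. By (9), it suffices to show that $\mathbb Eg(S)\ge\rho/16$ at this stage.

If we stop before any sign is revealed, then $\mathbb ES=M$. Hence $\mathbb Eg(S)\ge g(M)-\sqrt V\ge3\rho/4$.

Otherwise $V\ge\rho^2/16-1/4\ge\rho^2/25\ge1$, because one sign changes $V$ by at most $1/4$. Let $S'$ be an independent copy of $S$, and let $Z=S-S'$. Then $\mathbb EZ^2=2V$ and $\mathbb EZ^4\le2V+12V^2\le14V^2$. By Hölder's inequality,

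$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac34\sqrt V.$$

We also have $g(S)+g(S')\ge\min\{|Z|,\rho\}\ge|Z|-Z^2/(4\rho)$. Since $\rho/5\le\sqrt V\le\rho/4$,

$$2\,\mathbb Eg(S)\ge\frac34\sqrt V-\frac V{2\rho}\ge\frac58\sqrt V\ge\frac\rho8 .\qquad\square$$

*Proof of the lower bound in Theorem 3.1, and of Theorem 3.3.* We use random demand sequences. Since $|\Delta_t|\le n$, the reverse Fatou lemma turns a lower bound for a random sequence into one for the worst sequence. Let $D=\lfloor3n/8\rfloor$. All demands below lie in $[n/4,n/2]$, so they satisfy Assumptions 2.1.

First let $v\ge1$, and draw each $d_t$ independently and uniformly from $\{D,D+\lfloor v\rfloor\}$. Then $W_t$ is independent of $d_t$. So every algorithm, even a talking one, has

$$\operatorname{Reg}_2\ge\operatorname{Reg}_1\ge\lfloor v\rfloor/2.\tag{10}$$

Now fix $q\in\{1,2\}$, and set

$$\rho=\Big\lfloor\Big(\frac{wv}{32}\Big)^{1/3}\Big\rfloor\ \text{ if }q=1,\qquad\rho=\Big\lfloor\Big(\frac{w^2v}{4608L}\Big)^{1/5}\Big\rfloor\ \text{ if }q=2.$$

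In both cases $8\le\rho\le w$. In view of (10), it suffices to prove $\operatorname{Reg}_q=\Omega(\rho)$ when $\rho\ge v$. Put $\tau=\lceil\rho/v\rceil\le2\rho/v$.

**The demand.** Cut time into blocks of $3\tau$ rounds. For the block starting at $t_0$, draw an independent fair sign $\sigma$, and set

$$d_{t_0+h}=D+\big\lfloor\sigma\min\{vh,\ \rho,\ v(3\tau-h)\}\big\rfloor,\qquad0\le h<3\tau.\tag{11}$$

This sequence is the floor of a $v$-Lipschitz function, so it has speed at most $v$. On the *plateau* $\tau\le h<2\tau$, the demand is $D+\sigma\rho$.

Fix a block, and condition on the seed and on everything that happened before the block. The sign $\sigma$ is still fair. Each action of an ant in the block is now a function of that ant's feedback within the block. This function does not depend on $\sigma$.

**An auxiliary process.** Define a process with deficits $\tilde\Delta_t$ that differs from the real one in only one respect. As soon as $\sum_{t'=t_0}^t|\tilde\Delta_{t'}|^q>\tau\rho^q$, the feedback on round $t$ and on all later rounds of the block is fair. Couple the two processes so that they agree until then.

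Since $|\tanh y|\le|y|$, the biases of each ant in the auxiliary process satisfy

$$\sum|\mu|^q\le\frac{\tau\rho^q}{w^q}\le\frac{2\rho^{q+1}}{vw^q}.$$

By the choice of $\rho$, this is within budget $q$ of Lemma 5.1.

For a plateau round $t$, the mean load $M$ under fair feedback does not depend on $\sigma$. At least one of $D\pm\rho$ is at distance at least $\rho$ from $M$. Apply the lemma for that value of $\sigma$, and average over $\sigma$. This gives

$$\mathbb E\min\{|\tilde\Delta_t|,\rho\}\ge\rho/80.$$

**Back to the real process.** In every run,

$$\sum_{t\in\text{block}}|\Delta_t|^q\ \ge\sum_{t\in\text{plateau}}\min\{|\tilde\Delta_t|,\rho\}^q.$$

Indeed, if the cut-off is never reached, the two processes agree. If it is reached, the left side exceeds $\tau\rho^q$, which bounds the right side. By Jensen's inequality, the left side has expectation at least $\tau(\rho/80)^q$. This holds for every block, so $\operatorname{Reg}_q\ge\rho/240$. □

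## C Talking Colonies - Proof of Theorem 3.4

**Lower bound.** Let $\rho=\lfloor(w^2v/(24n))^{1/3}\rfloor\ge1$. By (10), we may assume $\rho\ge v$. Use the demand (11) with $\tau=\lceil\rho/v\rceil$, and condition on the seed and the past as before.

Given the same feedback history, the log-odds of a sign under $\sigma=+1$ and $\sigma=-1$ differ by at most $4\rho/w$. Each sign therefore contributes at most $(4\rho/w)^2/8$ to the Kullback–Leibler divergence. Over the block, the divergence is at most $6n\tau\rho^2/w^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\mathbb E|\Delta_t|\ge\rho/2$ on the plateau.

**Upper bound.** Use blocks of $u=\lceil(w^2/(nv^2))^{1/3}\rceil$ rounds. Keep a real number $\theta\in[0,n]$, and use the load $\lfloor\theta\rfloor$ throughout a block. After the block, add to $\theta$ the average of all $nu$ signs multiplied by $w$, and clip the result to $[0,n]$.

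Let $e$ and $e'$ be the values of $d_t-\theta$ at the starts of two consecutive blocks. Put $\beta=2vu+3$, which is at most $w/4$. Before clipping, $e'$ has conditional mean within $\beta$ of $e-w\tanh(e/w)$, and conditional variance at most $w^2/(nu)\le\beta^2$. Clipping does not increase $|e'|$.

With $m=\min\{|e|,w\}$, we have $m/2\le w\tanh(|e|/w)\le|e|$. Therefore

$$\mathbb E[e'^2\mid e]\le(|e|-m/2+\beta)^2+\beta^2\le e^2-|e|m/4+26\beta^2.$$

For the last step, if $|e|\ge4\beta$ use $\beta\le m/4$. Otherwise the middle expression is at most $26\beta^2$.

Summing over blocks, the long-run average of $\mathbb E[|e|m]$ is at most $104\beta^2$. Since $|e|\le\beta+|e|m/\beta$, the long-run average of $\mathbb E|e|$ is $O(\beta)$. Within a block, $|\Delta_t|\le|e|+\beta$. So the regret is $O(\beta)=O((w^2v/n)^{1/3}+v)$. □
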